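\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf T}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\dt}{dSDA$_{\rm t}$}
\newcommand{\ds}{dSDA$_{\rm s}$}
\allowdisplaybreaks

\title{Sharp Error Bounds for the Decoupled Structure-Preserving Doubling Algorithm with Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Chu, Liang and Lin introduced a truncated doubling algorithm, the \dt, for large-scale algebraic Riccati equations. Their convergence theorem allows finitely many, sufficiently small truncations. We analyze the algorithm with truncation at every step, for stabilizable and detectable equations and in exact arithmetic. If the state matrix is stable, the iterates converge quadratically for every fixed tolerance $\varepsilon\in(0,1)$, to a limit within $O(\varepsilon)$ of the solution. For classes of uniformly bounded equations with open-loop growth rate $\rho>1$ and closed-loop decay rate $r<1$, where $\rho r\ne1$, the best worst-case accuracy is $O(\varepsilon^\theta)$ with the sharp exponent $\theta=\min\{1,2\log(1/r)/\log(\rho/r)\}$. In these classes, further steps can make the error arbitrarily large. We also give a modified truncation with an error bound independent of $\rho$, and bound its ranks for suitably chosen thresholds. The constants in the error bounds do not depend on the dimension.
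\end{abstract}

\noindent\textbf{Key words.} algebraic Riccati equation, doubling algorithm, low-rank truncation, attainable accuracy

\medskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 65H10

\section{Introduction}
Consider the continuous-time algebraic Riccati equation (CARE) and its dual,
\begin{equation}\label{eq:care}
A^\T X+XA-XGX+H=0,\qquad AY+YA^\T-YHY+G=0,
\end{equation}
with $A\in\mathbb R^{n\times n}$, $G=BB^\T$, $H=C^\T C$, and nonzero $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{l\times n}$. We assume that $(A,B)$ is stabilizable and $(A,C)$ is detectable. Then there are unique solutions $X,Y\ge0$ \cite{LR}.

The structure-preserving doubling algorithm (SDA) converges quadratically to $X$ and $Y$ \cite{And,CFL,LX}; see \cite{Pol} for a survey and \cite{LLXLL} for a recent general framework. For large $n$ the iterates are stored as low-rank factors, which must be truncated. The methods in \cite{LCLW,LCKL,CW,ZX} keep one of the iterates in recursive form, and truncation errors for methods of this kind are analyzed in \cite{LCKL,CW}. Guo, Chu, Liang and Lin removed the recursion by a decoupled form, the dSDA \cite{dSDA}, whose Toeplitz structure was later exploited in \cite{GL}. In \cite{dSDAt} they gave a truncation that preserves this form. The resulting method is the \dt.

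The closest earlier result is their convergence theorem \cite[Theorem~4.3]{dSDAt}. It concerns the sequence $\{H_k^{(j)}\}_k$ obtained by truncating in the first $j$ steps only. It asserts quadratic convergence when the truncation errors are small enough, and the limit equals $X$ up to these errors. The underlying estimate is of first order. Its constants depend on the computed iterates and on $j$ auxiliary Riccati equations. It therefore does not decide whether the sequence actually computed converges, or what accuracy a given tolerance delivers. These questions matter in practice: for unstable $A$, the second numerical example in \cite{dSDAt} reports runs that approach the solution and then leave it. We know of no later work that answers them.

\subsection*{Main Contributions}
Our bounds are uniform over the classes $\cC(M,\rho,r)$ of Definition~\ref{def:class}. Here $\rho$ and $r<1$ bound the growth of powers of the open-loop and closed-loop Cayley transforms, and $M$ bounds the sizes. All results assume exact arithmetic, and the lower bounds assume that $M$ is large enough in terms of $\rho$ and $r$.
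\begin{enumerate}[(1)]
\item For stable $A$ we remove both the smallness assumption and the limit on the number of truncations. With any fixed tolerance $\varepsilon\in(0,1)$, the computed iterates $\wt H_k$ converge quadratically, and $\|\wt H_k-X\|\le c(r^{2^{k+1}}+\varepsilon)$ for all $k$ (Theorem~\ref{thm:stable}). The order $\varepsilon$ is sharp.
\item For arbitrary $A$ and variable tolerances we give an a priori smallness condition and an error bound without remainder terms (Theorem~\ref{thm:general}). This contains the result of \cite{dSDAt}.
\item For $\rho>1$, $\rho r\ne1$ and a fixed tolerance, the worst-case error at step $k\ge2$ has the exact order
\[
r^{4N}+\varepsilon+\varepsilon(\rho r)^N+\varepsilon^2\rho^{2N},\qquad N=2^{k-1},
\]
as long as $\varepsilon\rho^N$ is small. This determines the best attainable power of $\varepsilon$. However small $\varepsilon>0$ is, the eventual error is unbounded over the class (Theorem~\ref{thm:sharp}).
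\item We give a modified truncation whose error bound does not involve $\rho$. With suitable thresholds it reaches accuracy $O(\tau)$, and the ranks of the approximate solutions never exceed the numerical ranks of $X$ and $Y$ at a level of order $\tau/\log\log(1/\tau)$ (Theorem~\ref{thm:modified}).
\end{enumerate}

\subsection*{Organization}
Section~\ref{sec:pre} recalls the SDA and the dSDA, and Section~\ref{sec:comp} describes the two truncations. They are analyzed in Sections~\ref{sec:err} and~\ref{sec:mod}. The examples in Section~\ref{sec:ex} prove the lower bounds, and Section~\ref{sec:con} concludes. Two lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\subsection*{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\le$ for the semi-definite order, and $e_i$ for the $i$th unit vector. Eigenvalues $\lambda_i$ of symmetric matrices and singular values $\sigma_i$ are in decreasing order. The number of singular values of $Z$ greater than $t$ is $\rank_t(Z)$. A matrix is stable if its spectrum lies in the open left half-plane, and d-stable if it lies in the open unit disc. A sequence converges \emph{quadratically} if its distance from the limit is $O(\sigma^{2^k})$ for some $\sigma<1$.

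\section{Preliminaries}\label{sec:pre}
Fix $\gamma>0$ such that $A_\gamma:=A-\gamma I$ is nonsingular, and put
\[
S:=I+2\gamma A_\gamma^{-1},\qquad S_k:=S^{2^k}.
\]
Then $A$ is stable if and only if $S$ is d-stable. The SDA starts from $A_0$ and $G_0,H_0\ge0$ given by
\begin{equation}\label{eq:init}
\begin{bmatrix}A_0-I&G_0\\-H_0&A_0^\T-I\end{bmatrix}
=2\gamma\begin{bmatrix}A_\gamma&-G\\H&A_\gamma^\T\end{bmatrix}^{-1},
\end{equation}
and its doubling step is
\begin{equation}\label{eq:sda}
\begin{gathered}
A_{k+1}=A_k(I+G_kH_k)^{-1}A_k,\qquad G_{k+1}=G_k+A_k(I+G_kH_k)^{-1}G_kA_k^\T,\\
H_{k+1}=H_k+A_k^\T H_k(I+G_kH_k)^{-1}A_k.
\end{gathered}
\end{equation}
The step cannot break down. Indeed, for $\Phi,\Psi\ge0$ the matrix $I+\Phi\Psi$ is nonsingular, and
\begin{equation}\label{eq:psd}
0\le\Psi(I+\Phi\Psi)^{-1}\le\Psi,\qquad\|(I+\Phi\Psi)^{-1}\|\le1+\|\Phi\|\|\Psi\|.
\end{equation}
We use the classical interpretation of doubling \cite{And,Pol}. A triple defines a linear relation between $(x,y)$ and $(x_+,y_+)$,
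\begin{equation}\label{eq:rel}
x_+=A_kx-G_ky_+,\qquad y=H_kx+A_k^\T y_+.
\end{equation}
Composing two copies and eliminating the middle pair gives the relation of the triple \eqref{eq:sda}.

\begin{lemma}[\cite{CFL,LX}]\label{lm:exact}
The matrices $R:=(I+G_0X)^{-1}A_0$ and $R_d:=(I+H_0Y)^{-1}A_0^\T$ are d-stable. They are the images of $A-GX$ and $A^\T-HY$ under $z\mapsto(z+\gamma)/(z-\gamma)$. For $k\ge0$,
\[
0\le H_k\le X,\qquad A_k=(I+G_kX)R^{2^k},\qquad X-H_k=(R^{2^k})^\T(X+XG_kX)R^{2^k}.
\]
The same holds with $(A_k,G_k,H_k,X,R)$ replaced by $(A_k^\T,H_k,G_k,Y,R_d)$.
\end{lemma}

The equations \eqref{eq:care} give $(I+XY)(A^\T-HY)=(A-GX)^\T(I+XY)$, so that
\begin{equation}\label{eq:similar}
R_d=(I+XY)^{-1}R^\T(I+XY).
\end{equation}

For matrices $U,V,K$ of compatible sizes, define the triple
\[
\mathcal T_k(U,V,K):=\bigl(S_k-U(I+KK^\T)^{-1}KV^\T,\ \ U(I+KK^\T)^{-1}U^\T,\ \ V(I+K^\T K)^{-1}V^\T\bigr).
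\]
By the Sherman--Morrison--Woodbury formula, $(A_0,G_0,H_0)=\mathcal T_0(U_0,V_0,K_0)$ with
\[
U_0=\sqrt{2\gamma}\,A_\gamma^{-1}B,\qquad V_0=\sqrt{2\gamma}\,A_\gamma^{-\T}C^\T,\qquad K_0=B^\T A_\gamma^{-\T}C^\T.
\]
The next lemma is the decoupling identity of \cite{dSDA}. We include a proof because we need it for arbitrary factors.

\begin{lemma}\label{lm:decouple}
A doubling step maps $\mathcal T_k(U,V,K)$ to
\[
\mathcal T_{k+1}\left([U,\,S_kU],\ [V,\,S_k^\T V],\ \begin{bmatrix}0&K\\K&U^\T V\end{bmatrix}\right).
\]
\end{lemma}
\begin{proof}
The relation \eqref{eq:rel} of $\mathcal T_k(U,V,K)$ is obtained by eliminating $u,v$ from
\[
x_+=S_kx+Uu,\quad y=S_k^\T y_++Vv,\quad v=V^\T x+K^\T u,\quad u=-U^\T y_+-Kv.
\]
Take two consecutive copies, with auxiliary vectors $(u_0,v_0)$ and $(u_1,v_1)$, and substitute for the middle pair. This gives the same four equations for $S_{k+1}$ and the stated factors, with $u=[u_1^\T,u_0^\T]^\T$ and $v=[v_0^\T,v_1^\T]^\T$.
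\end{proof}

\begin{definition}\label{def:class}
Let $M\ge1$, $\rho>0$ and $0<r<1$. The class $\cC(M,\rho,r)$ consists of the equations \eqref{eq:care} of all dimensions, each with its shift $\gamma$, such that
\[
\|X\|,\|Y\|,\|K_0\|\le M,\qquad\|S^i\|\le M\rho^i,\qquad\|R^i\|,\|R_d^i\|\le Mr^i\qquad(i\ge0).
\]
\end{definition}

An equation lies in $\cC(M,\rho,r)$ for some $M$ whenever $\rho$ and $r$ exceed the spectral radii of $S$ and $R$. From now on the equation belongs to this class, and $q_k:=r^{2^k}$. The letters $c$ (large) and $\delta$ (small), with or without subscripts, denote positive constants that \emph{depend only on $M,\rho,r$}. Their values may change between occurrences. Since $G_0\le Y$ and $H_0\le X$,
\begin{equation}\label{eq:U0}
\|U_0\|^2,\ \|V_0\|^2\le M(1+M^2).
\end{equation}

\section{Computational Issues}\label{sec:comp}
Both algorithms start from $(\wt A_0,\wt G_0,\wt H_0)=(A_0,G_0,H_0)$. For $k\ge1$, a doubling step applied to $(\wt A_{k-1},\wt G_{k-1},\wt H_{k-1})$ gives $(\wh A_k,\wh G_k,\wh H_k)$, which is then truncated to $(\wt A_k,\wt G_k,\wt H_k)$.

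\subsection{Algorithm \dt}
Let $\varepsilon_k\in[0,1)$ be the tolerances. With $\wt U_0=U_0$ and $\wt V_0=V_0$, put
\begin{equation}\label{eq:factors}
\begin{gathered}
\wh U_k=[\wt U_{k-1},\,S_{k-1}\wt U_{k-1}],\qquad\wh V_k=[\wt V_{k-1},\,S_{k-1}^\T\wt V_{k-1}],\\
K_k=\begin{bmatrix}0&K_{k-1}\\K_{k-1}&\wt U_{k-1}^\T\wt V_{k-1}\end{bmatrix}.
\end{gathered}
\end{equation}
By Lemma~\ref{lm:decouple}, $(\wh A_k,\wh G_k,\wh H_k)=\mathcal T_k(\wh U_k,\wh V_k,K_k)$. Let $P_k$ be the spectral projector of $\wh G_k$ for the eigenvalues greater than $\varepsilon_k^2\|\wh G_k\|$. Define $Q_k$ from $\wh H_k$ in the same way. The truncation is
\begin{equation}\label{eq:project}
\wt U_k=P_k\wh U_k,\qquad\wt V_k=Q_k\wh V_k,\qquad(\wt A_k,\wt G_k,\wt H_k)=\mathcal T_k(\wt U_k,\wt V_k,K_k).
\end{equation}

This is the iteration of \cite[Section~3.1]{dSDAt}, written without bases. There, $\wh H_k$, $\wt H_k$ and $K_k$ are called $H_k^{(k-1)}$, $H_k^{(k)}$ and $Y_k^{(k)}$, and our projectors are $\mathcal Q_k^U(\mathcal Q_k^U)^\T$ and $\mathcal Q_k^V(\mathcal Q_k^V)^\T$. The QR factorizations and SVDs of that paper carry out \eqref{eq:project} without forming $K_k$. Its tolerance applies to the singular values of square-root factors, which explains the square $\varepsilon_k^2$. The sequence $\{H_k^{(j)}\}_k$ is the case $\varepsilon_k=0$ for $k>j$.

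From \eqref{eq:project},
\begin{equation}\label{eq:trunc}
\wt G_k=P_k\wh G_kP_k,\qquad\wt H_k=Q_k\wh H_kQ_k,\qquad\wt A_k=S_k-P_k(S_k-\wh A_k)Q_k.
\end{equation}
The largest eigenvalue is always retained, so
\begin{equation}\label{eq:mono}
\|\wt H_k\|=\|\wh H_k\|\ge\|\wt H_{k-1}\|.
\end{equation}

\begin{remark}
For a single equation, the nonzero eigenvalues of the increasing sequences $G_k$ and $H_k$ are bounded away from zero. A small enough tolerance therefore changes nothing. This is why we seek bounds that are uniform over a class. Our upper bounds on the error remain valid if some eigenvalues below the threshold are retained.
\end{remark}

\subsection{Algorithm \ds}
In \eqref{eq:trunc}, projectors chosen for $\wh G_k$ and $\wh H_k$ act on $\wh D_k:=S_k-\wh A_k$, which is large when $S_k$ is. We propose to truncate $\wh D_k$ separately. Let $[Z]_\tau$ be the result of deleting the singular values of $Z$ that are at most $\tau$. Given thresholds $\tau_k\ge0$, the \ds{} sets
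\begin{equation}\label{eq:ds}
\wt G_k=[\wh G_k]_{\tau_k},\qquad\wt H_k=[\wh H_k]_{\tau_k},\qquad\wt D_k=[\wh D_k]_{\tau_k},\qquad\wt A_k=S_k-\wt D_k.
\end{equation}
With $\wt D_0=S-A_0$, the recursion \eqref{eq:sda} gives
\[
\wh D_{k+1}=S_k\wt D_k+\wt D_k\wt A_k+\wt A_k\wt G_k(I+\wt H_k\wt G_k)^{-1}\wt H_k\wt A_k.
\]
Thus a step applies $S_k$ or $S_k^\T$ to the factors of $\wt G_k,\wt H_k,\wt D_k$ and recompresses the results. As in the \dt, no earlier iterates are needed.

\section{Error Analysis for \dt}\label{sec:err}
We first consider doubling with an error at every step. An error $d_j$ in $A_j$ turns out to contribute only $q_jd_j+d_j^2$ to the error in the solution.

\begin{lemma}\label{lm:perturb}
Let $k\ge0$. Consider any truncation such that, for $1\le j\le k$,
\[
\|\wt A_j-\wh A_j\|\le d_j,\qquad0\le\wt G_j\le\wh G_j\le\wt G_j+t_jI,\qquad0\le\wt H_j\le\wh H_j\le\wt H_j+t_jI.
\]
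Put $s_k:=\sum_{j=1}^k(t_j+q_jd_j+d_j^2)$. There are $c,\delta$, depending only on $M$ and $r$, such that $\sum_{j=1}^k(d_j+t_j)\le\delta$ implies
\begin{gather*}
\|\wh G_{k+1}\|,\ \|\wh H_{k+1}\|\le M+1,\qquad\|\wt A_k\|^2\le c(q_k^2+s_k),\\
\|\wh G_{k+1}-Y\|,\ \|\wh H_{k+1}-X\|\le c(q_{k+1}^2+s_k).
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{lemma}\label{lm:kernel}
Let $\rho>1$ and $w_j:=\varepsilon_j\rho^{2^j}$. If $\sum_{j=1}^kw_j\le\delta$, then the \dt{} satisfies all hypotheses of Lemma~\ref{lm:perturb} with $d_j=cw_j$ and $t_j=(M+1)\varepsilon_j^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{lemma}\label{lm:scalar}
Let $0\le x_k\le c_1x_{k-1}^2+c_2\sigma^{2^k}$, where $c_1,c_2>0$ are arbitrary and $0<\sigma<1$. Then $y_k:=c_1x_k+(1+c_1c_2)\sigma^{2^k}$ satisfies $y_k\le y_{k-1}^2$. In particular, if $x_k\to0$, it does so quadratically.
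\end{lemma}
\begin{proof}
We have $y_k\le c_1^2x_{k-1}^2+(1+2c_1c_2)\sigma^{2^k}\le y_{k-1}^2$.
\end{proof}

The classes increase with $\rho$, so the following theorem applies to every equation.

\begin{theorem}\label{thm:general}
Let $\rho>1$, $w_j=\varepsilon_j\rho^{2^j}$ and $k\ge1$. If $\sum_{j=1}^{k-1}w_j\le\delta$, then the \dt{} satisfies
\begin{equation}\label{eq:general}
\|\wt H_k-X\|,\ \|\wt G_k-Y\|\le c\Bigl(r^{2^{k+1}}+\varepsilon_k^2+\sum_{j=1}^{k-1}w_j\bigl(r^{2^j}+w_j\bigr)\Bigr).
\end{equation}
If $\sum_{j\ge1}w_j\le\delta$, then $\wt H_k$ and $\wt G_k$ converge. If in addition $w_j\to0$ quadratically, for example if there are only finitely many truncations, they converge quadratically.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lm:perturb} and~\ref{lm:kernel} with $k-1$ in place of $k$. The last truncation adds at most $(M+1)\varepsilon_k^2$, and \eqref{eq:general} follows.

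Now let $\sum_{j\ge1}w_j\le\delta$ and $x_k=\|\wt A_k\|$. The two lemmas and \eqref{eq:psd} give $x_k\le c_1x_{k-1}^2+cw_k$ and $\limsup x_k^2\le c\delta$. After decreasing $\delta$, we have $x_k\le x_{k-1}/2+cw_k$ for large $k$, so $\sum x_k<\infty$. Moreover,
\[
\|\wt H_k-\wt H_{k-1}\|,\ \|\wt G_k-\wt G_{k-1}\|\le(M+1)(x_{k-1}^2+\varepsilon_k^2).
\]
This proves convergence, and Lemma~\ref{lm:scalar} gives the rate.
\end{proof}

For stable $A$ we may take $\rho<1$. No smallness assumption is then needed.

\begin{theorem}\label{thm:stable}
Let $\rho<1$, let the tolerances $\varepsilon_k\in[0,1)$ of the \dt{} be arbitrary, and put $\varepsilon=\sup_k\varepsilon_k$.
\begin{enumerate}[(i)]
\item The sequences $\wt H_k$ and $\wt G_k$ converge, and $\wt A_k\to0$ quadratically.
\item If $\inf_k\varepsilon_k>0$, then $\wt H_k$ and $\wt G_k$ converge quadratically.
\item For every $k\ge0$, we have $\|\wt H_k-X\|,\ \|\wt G_k-Y\|\le c\,(r^{2^{k+1}}+\varepsilon)$.
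\end{enumerate}
\end{theorem}
\begin{proof}
We treat $\wt H_k$; the argument for $\wt G_k$ is dual. In both the spectral and the Frobenius norm,
\begin{equation}\label{eq:growth}
\|\wt V_{k+1}\|^2\le\|\wh V_{k+1}\|^2\le(1+\|S_k\|^2)\|\wt V_k\|^2,
\end{equation}
and likewise for $U$. We have $\sum\|S_k\|^2\le c$. By \eqref{eq:U0}, the factors $\wh U_k,\wh V_k,\wt U_k,\wt V_k$, and hence all the iterates, have spectral norm at most $c$. Put $E_k:=\wh H_{k+1}-\wt H_k\ge0$. From \eqref{eq:psd} and \eqref{eq:trunc},
\begin{equation}\label{eq:Arec}
\|E_k\|\le c\|\wt A_k\|^2,\qquad
\|\wt A_{k+1}\|\le\|\wh A_{k+1}\|+2\|S_{k+1}\|\le c_1\|\wt A_k\|^2+2M\rho^{2^{k+1}}.
\end{equation}

(i) We have $\|(I-Q_k)\wh V_k\|_F^2=\|\wh V_k\|_F^2-\|\wt V_k\|_F^2$. By \eqref{eq:growth} and telescoping, these numbers have a finite sum. Since $\wh H_k\le\wh V_k\wh V_k^\T$, they dominate $\tr(\wh H_k-\wt H_k)$. In the identity
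\[
\wt H_k=H_0+\sum_{j=0}^{k-1}E_j-\sum_{j=1}^k(\wh H_j-\wt H_j),
\]
both sums have semi-definite terms, the second converges, and the left side is bounded. Hence the first sum converges too. Thus $\wt H_k$ converges and $E_k\to0$.

The matrices $J_k:=(I+\wt G_k\wt H_k)^{-1}\wt A_k$ are bounded, and
\[
E_k=J_k^\T(\wt H_k+\wt H_k\wt G_k\wt H_k)J_k\ge J_k^\T\wt H_kJ_k.
\]
Also $S_k-\wt A_k=\wt U_kK_k(I+K_k^\T K_k)^{-1}\wt V_k^\T$ and $\|K_k(I+K_k^\T K_k)^{-1/2}\|\le1$. Therefore
\[
(S_k-\wt A_k)^\T(S_k-\wt A_k)\le\|\wt U_k\|^2\wt H_k,
\]
and
\[
\|\wh A_{k+1}\|=\|\wt A_kJ_k\|\le\|S_k\|\|J_k\|+\|\wt U_k\|\|E_k\|^{1/2}\to0.
\]
By \eqref{eq:Arec} and Lemma~\ref{lm:scalar}, $\wt A_k$ and $E_k$ tend to zero quadratically.

(ii) Let $p_k=\rank\wt H_k$. Weyl's inequality gives $\lambda_{p_k+1}(\wh H_{k+1})\le\|E_k\|$, where $\lambda_{n+1}:=0$. By \eqref{eq:mono}, the truncation thresholds are at least $\inf_k\varepsilon_k^2\|H_0\|>0$. Hence $p_k$ is eventually nonincreasing, and so eventually constant. From then on,
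\[
\|\wt H_{k+1}-\wt H_k\|\le\|E_k\|+\lambda_{p_k+1}(\wh H_{k+1})\le2\|E_k\|.
\]

(iii) The case $\varepsilon=0$ is Lemma~\ref{lm:exact}. As the iterates are bounded by $c$, we may assume $0<\varepsilon\le\delta$. Let $\sigma=\max\{\rho,r\}$, and let $p$ be the least index with $\sigma^{2^p}\le\varepsilon$. Then $\sigma^{2^p}>\varepsilon^2$. The equation also lies in $\cC(M,\rho_1,r)$ with $\rho_1=\sigma^{-1/4}>1$. Since $\rho_1^{2^p}\le\varepsilon^{-1/2}$ and $\rho_1r<1$, the numbers $w_j=\varepsilon_j\rho_1^{2^j}$ satisfy
\[
\sum_{j\le p}w_j\le c\varepsilon^{1/2},\qquad\sum_{j\le p}w_j(q_j+w_j)\le c\varepsilon.
\]
Theorem~\ref{thm:general} proves (iii) for $k\le p$, and Lemmas~\ref{lm:perturb} and~\ref{lm:kernel} give $\|\wt A_p\|^2\le c\varepsilon$. Apply Lemma~\ref{lm:scalar} to \eqref{eq:Arec}. Then $y_p\le c\varepsilon^{1/2}\le1/2$, whence
\begin{equation}\label{eq:tail}
\sum_{k\ge p}\|E_k\|\le c\varepsilon.
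\end{equation}

It remains to show that the later truncations do not accumulate. Let $t=\varepsilon^2\sup_k\|\wh H_k\|\le c\varepsilon^2$. Fix a smooth, compactly supported real function $\psi$ with $\psi(x)=x$ on $[0,1]$, and put $\phi(x)=x-t\psi(x/t)$. For symmetric $Z,Z'$,
\[
\|\phi(Z)-Z\|\le ct,\qquad\|\phi(Z)-\phi(Z')\|\le c\|Z-Z'\|,
\]
with absolute constants. The second estimate is standard \cite{AP}: write $\psi$ as a Fourier integral and use $\|e^{\mathrm i\xi Z}-e^{\mathrm i\xi Z'}\|\le|\xi|\|Z-Z'\|$. Since $\phi$ vanishes on $[0,t]$, we have $\phi(\wt H_{k+1})=\phi(\wh H_{k+1})=\phi(\wt H_k+E_k)$. Telescoping and \eqref{eq:tail} give $\|\wt H_k-\wt H_p\|\le ct+c\varepsilon\le c\varepsilon$ for all $k>p$.
\end{proof}

Example~\ref{ex:stable} shows that the order $\varepsilon$ in (iii) cannot be improved. We now turn to classes that contain unstable equations. For the \dt{} with the fixed tolerance $\varepsilon_k=\varepsilon$, define
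\[
\cW_k(\varepsilon):=\sup_{\cC(M,\rho,r)}\|\wt H_k-X\|,\qquad
\cW(\varepsilon):=\sup_{\cC(M,\rho,r)}\ \inf_{k\ge0}\|\wt H_k-X\|.
\]
No stopping rule can guarantee an error smaller than $\cW(\varepsilon)$.

\begin{theorem}\label{thm:sharp}
Let $\rho>1$. There is $M_0=M_0(\rho,r)$ such that the following hold for $M\ge M_0$. The upper bounds hold for all $M\ge1$.
\begin{enumerate}[(i)]
\item Let $k\ge2$, $N=2^{k-1}$ and $0<\varepsilon\rho^N\le\delta$, and put
\[
\Omega:=r^{4N}+\varepsilon+\varepsilon(\rho r)^N+\varepsilon^2\rho^{2N}.
\]
If $\rho r\ne1$, then $\Omega/c\le\cW_k(\varepsilon)\le c\,\Omega$. If $\rho r=1$, then $\Omega/c\le\cW_k(\varepsilon)\le c(\Omega+k\varepsilon)$.
\item Let $\rho r\ne1$ and
\[
\theta:=\min\Bigl\{1,\ \frac{2\log(1/r)}{\log(\rho/r)}\Bigr\}.
\]
If $0<\varepsilon\le\delta$ and $k$ is the least index with $(r/\rho)^{2^k}\le\varepsilon$, then $\cW(\varepsilon)\le\cW_k(\varepsilon)\le c\varepsilon^\theta$. Conversely, $\cW(\varepsilon)\ge\varepsilon^\theta/c$ along a sequence $\varepsilon\to0$.
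\item For every $\varepsilon\in(0,\delta]$, the quantity $\liminf_{k\to\infty}\|\wt H_k-X\|$ is unbounded on $\cC(M,\rho,r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For $\lambda\in\{\rho,\rho^2,\rho r\}$, the sum $\sum_{j=1}^{k-1}\lambda^{2^j}$ is at most $c$, $k$ or $c\lambda^N$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. The upper bounds thus follow from \eqref{eq:general}. For the lower bound we use Section~\ref{sec:ex} and treat the four terms of $\Omega$ separately. The first comes from \eqref{eq:low1} with $p=k$, and the second from \eqref{eq:low0}. The last two come from \eqref{eq:low3} and \eqref{eq:low2} with $p=k-1$.

(ii) Put $\vartheta=2\log(1/r)/\log(\rho/r)\in(0,2)$. Then
\[
r^2=(r/\rho)^\vartheta,\qquad\rho^2=(\rho/r)^{2-\vartheta},\qquad\rho r=(\rho/r)^{1-\vartheta}.
\]
The choice of $k$ means $(\rho/r)^N<1/\varepsilon\le(\rho/r)^{2N}$. Hence $r^{4N}\le\varepsilon^\vartheta$, $\varepsilon^2\rho^{2N}\le\varepsilon^\vartheta$ and $\varepsilon(\rho r)^N\le\varepsilon^\theta$. So (i) applies for small $\varepsilon$ and gives the upper bound. If $\theta=1$, the lower bound is \eqref{eq:low0}. Otherwise take $\varepsilon=(r/\rho)^{2^p}$ in Example~\ref{ex:unstable}. By \eqref{eq:low1} and \eqref{eq:low2}, every iterate then has error at least $\rho^{-2}\varepsilon^\vartheta$.

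(iii) Fix $\varepsilon$ and let $p\to\infty$ in \eqref{eq:low2}.
\end{proof}

\section{Error Analysis for \ds}\label{sec:mod}
In this section the constants depend only on $M$ and $r$. Part (i) below is in the spirit of the analyses in \cite{LCKL,CW}, but it allows the low-rank part of $A_k$ to be compressed as well. Part (ii) uses the known principle that truncating above the current error level controls ranks; compare \cite{HKT,BD}. Doubling does not correct earlier errors, so we apply this principle to a one-sided error.

\begin{theorem}\label{thm:modified}
The \ds{} has the following properties, for every $\rho$.
\begin{enumerate}[(i)]
\item If $\sum_{j=1}^k\tau_j\le\delta$, then $\|\wt H_k-X\|,\ \|\wt G_k-Y\|\le c\bigl(r^{2^{k+1}}+\sum_{j=1}^k\tau_j\bigr)$.
\item Let $0<\tau<1$, and let $p\ge0$ be the least index with $r^{2^{p+1}}\le\tau$. There are thresholds $\tau_k$ and a level $t\ge\tau/(c(p+1))$, depending only on $M,r,\tau$, such that
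\[
\|\wt H_p-X\|,\ \|\wt G_p-Y\|\le c\tau,
\]
while $\rank\wt H_k\le\rank_t(X)$ and $\rank\wt G_k\le\rank_t(Y)$ for $1\le k\le p$.
\item Suppose also that $A$ has no eigenvalues on the imaginary axis and $n_u$ in the right half-plane, counted with multiplicity. Let $\mu>0$ bound $\|C(\mathrm i\omega I-A)^{-1}B\|$ for all real $\omega$. Then, with the thresholds of (ii),
\[
\rank\wt D_k\le n_u+\rank_{t/\mu}(X)+\rank_{t/\mu}(Y)\qquad(1\le k\le p).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lm:perturb} with $d_j=t_j=\tau_j$.

(ii) Let $\chi_k$ be the largest of $\|\wt A_k-A_k\|$, $\|\wt G_k-G_k\|$ and $\|\wt H_k-H_k\|$. Suppose $\chi_k\le q_k$. By Lemma~\ref{lm:exact}, $\|A_k\|,\|\wt A_k\|\le cq_k$. By \eqref{eq:psd}, the middle factors of the three products in \eqref{eq:sda} are bounded and Lipschitz on bounded sets of semi-definite matrices. So each product changes by at most $c_0q_k\chi_k$ when the exact triple is replaced by the truncated one. Define
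\[
\Lambda=\prod_{k\ge0}\bigl(1+2c_0(k+1)q_k\bigr),\qquad
\tau_0=\frac{\tau}{\Lambda(p+1)},\qquad
\tau_{k+1}=\bigl(1+2c_0(k+1)q_k\bigr)\tau_k,
\]
and put $t=\tau_0/2$ and $v_k=c_0\sum_{j<k}q_j\chi_j$. We claim that
\[
v_k\le\tau_k/2,\qquad\chi_k\le(k+1)\tau_k\le\tau\qquad(0\le k\le p).
\]
This is clear for $k=0$. Suppose it holds up to some $k<p$. Then $\chi_j\le\tau\le q_j$ for $j\le k$, and
\[
v_{k+1}\le\tau_k/2+c_0q_k(k+1)\tau_k=\tau_{k+1}/2.
\]
Moreover,
\[
\|\wh A_{k+1}-A_{k+1}\|\le v_{k+1},\qquad
\Bigl\|\wh H_{k+1}-H_{k+1}+\sum_{j=1}^k(\wh H_j-\wt H_j)\Bigr\|\le v_{k+1},
\]
and similarly for $G$. Hence $\chi_{k+1}\le v_{k+1}+\sum_{j=1}^{k+1}\tau_j\le(k+2)\tau_{k+1}$, which proves the claim.

The error bound now follows from Lemma~\ref{lm:exact}. Since $\wh H_j\ge\wt H_j$, the last display also gives $\wh H_k\le X+(\tau_k/2)I$. By Weyl's inequality,
\[
\rank\wt H_k=\rank_{\tau_k}(\wh H_k)\le\rank_{\tau_k/2}(X)\le\rank_t(X).
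\]
The same argument applies to $\wt G_k$.

(iii) Put $D_k=S_k-A_k$. We have shown that $\|\wh D_k-D_k\|\le\tau_k/2$, so $\rank\wt D_k\le\rank_t(D_k)$. Let $K$ be the matrix $K_k$ of the \emph{untruncated} recursion \eqref{eq:factors}. By the definition of $\mathcal T_k$, we can write $D_k=L_GKL_H^\T$ with $L_GL_G^\T=G_k\le Y$ and $L_HL_H^\T=H_k\le X$. Thus
\[
\sigma_{i+j+n_u+1}(D_k)\le\lambda_{i+1}(Y)^{1/2}\,\sigma_{n_u+1}(K)\,\lambda_{j+1}(X)^{1/2},
\]
and it suffices to prove $\sigma_{n_u+1}(K)\le\mu$.

We use the Toeplitz structure of \cite{GL}. Let $T_i=0$ for $i<0$, $T_0=K_0^\T$, and $T_i=V_0^\T S^{i-1}U_0$ for $i>0$. Induction in \eqref{eq:factors} gives $K^\T=[T_{a+b-N+1}]_{a,b=0}^{N-1}$ with $N=2^k$. For $z=(\lambda+\gamma)/(\lambda-\gamma)$, the resolvent identity gives
\[
\Psi(z):=K_0^\T+V_0^\T(zI-S)^{-1}U_0=C(A-\lambda I)^{-1}B.
\]
So $\|\Psi\|\le\mu$ on the unit circle. Let $\Pi_u$ be the spectral projector of $S$ for the exterior of the circle; it has rank $n_u$. The coefficient of $z^{-i}$ in the Laurent series of $\Psi$ on the circle is
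\[
\Psi_i=T_i-V_0^\T S^{i-1}\Pi_uU_0\qquad(i\in\mathbb Z),
\]
where negative powers are taken on the range of $\Pi_u$. After its block columns are reversed, $[\Psi_{a+b-N+1}]$ is a finite section of the operator of multiplication by $\Psi$. Its norm is therefore at most $\mu$. It differs from $K^\T$ by $[V_0^\T S^a\,S^{b-N}\Pi_uU_0]$, which has rank at most $n_u$.
\end{proof}

\begin{remark}
Every matrix within $c\tau$ of $X$ has rank at least $\rank_{c\tau}(X)$. So the level $t$ in (ii) is optimal up to a factor $O(p+1)=O(\log\log(1/\tau))$ as $\tau\to0$. Note also that the error in (i) is linear in the eigenvalue thresholds. The worst-case error of the \dt{} is at best of the order of the square root of its threshold $\varepsilon^2$.
\end{remark}

\section{Examples}\label{sec:ex}
The following examples are solved exactly. It is convenient to specify them by their initial triples.

\begin{lemma}\label{lm:realize}
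Let $A_0$ be d-stable and $G_0,H_0\ge0$ be nonzero. Then $(A_0,G_0,H_0)$ is the initial triple, for $\gamma=1$, of a stabilizable and detectable CARE whose coefficients depend continuously on the triple. Moreover,
\[
S=A_0-G_0(I-A_0)^{-\T}H_0,
\]
and $X$ is the unique semi-definite solution of $X=H_0+A_0^\T X(I+G_0X)^{-1}A_0$.
\end{lemma}
\begin{proof}
Put $E=A_0-I$ and $\bar G=E^{-1}G_0E^{-\T}\ge0$. The left side of \eqref{eq:init} has the nonsingular Schur complement $E+G_0E^{-\T}H_0=E(I+\bar GH_0)$. Block inversion gives \eqref{eq:init} with
\[
A-I=2(E+G_0E^{-\T}H_0)^{-1},\qquad G=2(I+\bar GH_0)^{-1}\bar G\ge0,
\]
and dually $H\ge0$. The formula for $S$ follows. If $Av=\lambda v$ and $Hv=0$ with $v\ne0$, then \eqref{eq:init} gives $A_0v=\frac{\lambda+1}{\lambda-1}v$, so $\operatorname{Re}\lambda<0$. This is detectability, and stabilizability is dual. Finally, $X$ solves the stated equation by Lemma~\ref{lm:exact}. Its semi-definite solution is unique because $A_0$ is d-stable \cite{LR}.
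\end{proof}

In particular, $\|K_0\|=\|G^{1/2}A_\gamma^{-\T}H^{1/2}\|$ stays bounded in each family below.

\begin{example}[An error of order $\varepsilon$ for stable $A$]\label{ex:stable}
Let $a=\frac12\min\{\rho,r\}$. For a small fixed tolerance $\varepsilon$, put $f=[\varepsilon,a]^\T$ and
\[
A_0=e_2f^\T,\quad G_0=\diag(1,0),\quad H_0=\diag(a,1),\qquad
S=\begin{bmatrix}-a&-\varepsilon/(1-a)\\\varepsilon&a\end{bmatrix}.
\]
At $\varepsilon=0$ we have $X=\diag(a,(1-a^2)^{-1})$, $Y=G_0$ and $\|S\|=\|R\|=\|R_d\|=a$. Stabilizing solutions depend continuously on the data \cite{LR}. So for small $\varepsilon$ the equation lies in $\cC(M_0,2a,2a)\subset\cC(M_0,\rho,r)$, for a suitable $M_0$.

The matrices $\wh H_k$ are uniformly bounded, by the proof of Theorem~\ref{thm:stable}. By induction, $\wh H_k\ge H_0\ge aI$ and $Q_k=I$ for small $\varepsilon$. The first step gives
\[
\wh G_1=\diag\bigl(1,\varepsilon^2/(1+a)\bigr),\qquad\wt H_1=H_0+ff^\T,\qquad e_1^\T\wh A_1=0.
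\]
Hence $P_1=e_1e_1^\T$ and $\wt A_1=e_2e_2^\T S^2$. Since $\tr S=0$, the matrix $S^2$ is a multiple of $I$. Induction now shows that $\wt G_k=G_0$, and that $\wt A_k$ and $\wt H_k-\wt H_1$ are multiples of $e_2e_2^\T$. Thus $(\wt H_k)_{12}=\varepsilon a$ for $k\ge1$, while $(H_0)_{12}=0$.

On the other hand, $X=H_0+\xi ff^\T$, where $\xi=[X(I+G_0X)^{-1}]_{22}$ tends to $(1-a^2)^{-1}>1+a^2$ as $\varepsilon\to0$. Comparing the $(1,2)$ entries gives, for small $\varepsilon$,
\begin{equation}\label{eq:low0}
\|\wt H_k-X\|\ge a^3\varepsilon\qquad\text{for all }k\ge0.
\end{equation}
\end{example}

\begin{example}[A late truncation for unstable $A$]\label{ex:unstable}
Let $\rho>1$, $p\ge1$ and $N=2^p$, and fix the tolerance $\varepsilon\in(0,\delta]$. The constants below do not depend on $p$. Put
\[
\nu=\tfrac12\min\{\rho-1,\,1-r^2\},\quad g_k=\frac{1-r^{2^{k+1}}}{1-r^2},\quad
\alpha=g_p\varepsilon^2,\quad\beta=\Bigl(\frac{(1+\rho)\alpha}{1-\alpha/\rho}\Bigr)^{1/2},
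\]
and $h=\rho+\beta^2/\rho$. Then $\varepsilon\le\beta\le c\varepsilon$ and $\beta^2/(1+h)=\alpha$. Take $G_0=\diag(1,0,1,0)$ and
\[
A_0=\begin{bmatrix}0&0&0&0\\\beta&0&0&0\\0&0&r&0\\0&0&0&r\end{bmatrix},\qquad
H_0=\begin{bmatrix}h&0&0&-\beta r\nu\\0&1&0&\nu\\0&0&0&0\\-\beta r\nu&\nu&0&1-r^2\end{bmatrix}.
\]
For small $\varepsilon$, the matrix $H_0$ is uniformly positive definite on $e_3^\perp$. Lemma~\ref{lm:realize} and substitution give $R=A_0$ and
\[
S=\begin{bmatrix}-h&-\beta&0&-\beta\nu(1-r)\\\beta&0&0&0\\0&0&r&0\\0&0&0&r\end{bmatrix},\qquad
X=\begin{bmatrix}h+\beta^2&0&0&0\\0&1&0&\nu\\0&0&0&0\\0&\nu&0&1\end{bmatrix}.
\]
By Lemma~\ref{lm:exact} and \eqref{eq:sda}, the exact iterates for $k\ge1$ are
\begin{gather*}
A_k=q_k\bigl(e_3e_3^\T+(e_4+\alpha\nu e_2)e_4^\T\bigr),\qquad G_k=\diag(1,\alpha,g_k,0),\\
H_k=X-q_k^2(1+\alpha\nu^2)e_4e_4^\T.
\end{gather*}

The leading $2\times2$ block of $S$ has the eigenvalues $-\rho$ and $-\beta^2/\rho$. So $-\rho$ is a simple eigenvalue of $S$, and the others have modulus at most $r$. Consequently $\|S^i\|\le M_0\rho^i$, uniformly for small $\beta$. We also have $\|R^i\|\le r^i$. With \eqref{eq:similar}, the equation lies in $\cC(M_0,\rho,r)$ for some $M_0=M_0(\rho,r)$. For $i\ge1$,
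\begin{equation}\label{eq:S21}
|(S^i)_{21}|=\beta\sum_{j=0}^{i-1}\rho^{i-1-j}(\beta^2/\rho)^j\in[\beta\rho^{i-1},\,2\beta\rho^{i-1}].
\end{equation}
Furthermore, $(S^N)_{24}=\sum_{i<N}(S^i)_{21}S_{14}r^{N-1-i}$ has modulus at most $c\varepsilon^2\rho^N$.

The last two rows and the third column of $S_k-A_k$ vanish. For $1\le k<p$ we have $\alpha>\varepsilon^2g_k=\varepsilon^2\|G_k\|$. Inductively, $P_k=\diag(1,1,1,0)$ and $Q_k=\diag(1,1,0,1)$, and the truncation changes nothing. At step $p$ the eigenvalue $\alpha$ is removed, so that $P_p=\diag(1,0,1,0)$ and $\wt H_p=H_p$. In particular,
\begin{equation}\label{eq:low1}
\|\wt H_k-X\|\ge r^{2^{k+1}}\qquad(0\le k\le p).
\end{equation}

By \eqref{eq:trunc}, $\wt A_p$ is $A_p$ with its second row replaced by that of $S^N$. Put $b=(S^N)_{21}$. Then
\[
\wt A_pe_1=be_2,\qquad\wt A_pe_4=(S^N)_{24}e_2+r^Ne_4,\qquad
\wt H_p(I+\wt G_p\wt H_p)^{-1}e_2=e_2+\nu e_4.
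\]
It follows that
\[
(\wh H_{p+1}-X)_{11}=b^2,\qquad(\wh H_{p+1}-X)_{41}=b\bigl((S^N)_{24}+\nu r^N\bigr).
\]
Since $h\ge1+\nu$, we have $\|X\|=X_{11}$. By \eqref{eq:mono}, $\|\wt H_k\|\ge\|X\|+b^2$ for all $k>p$. Hence
\begin{equation}\label{eq:low2}
\|\wt H_k-X\|\ge\varepsilon^2\rho^{2N-2}\qquad(k>p).
\end{equation}

Finally, we claim that
\begin{equation}\label{eq:low3}
\|\wt H_{p+1}-X\|\ge\varepsilon(\rho r)^N/c.
\end{equation}
If $\varepsilon\rho^N\ge r^N$, this follows from \eqref{eq:low2}. Otherwise $\|e_2^\T S^N\|=\beta\|e_1^\T S^{N-1}\|\le c$, and so $\|\wh H_{p+1}\|\le c$. As $\wh H_{p+1}\ge H_0$ and $\wh H_{p+1}e_3=0$, we get $\wt H_{p+1}=\wh H_{p+1}$. In this case also $|(S^N)_{24}|\le c\varepsilon r^N\le\nu r^N/2$, and the $(4,1)$ entry gives \eqref{eq:low3}.
\end{example}

Example~\ref{ex:unstable} is tuned to the tolerance. The last example shows that a single equation can fail for a wide range of tolerances.

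\begin{example}[Reaching the solution and leaving it]\label{ex:leave}
Let $\rho>1$, let $N=2^p$ be large, and put $\beta=\rho^{-3N/2}$ and $h=\rho+\beta^2/\rho$. Take
\[
A_0=\beta e_2e_1^\T,\quad G_0=\diag(1,0),\quad H_0=\diag(h,1),\qquad
S=\begin{bmatrix}-h&-\beta\\\beta&0\end{bmatrix}.
\]
Let the tolerances be any numbers in $[2\rho^{-N/2},\frac12\rho^{-1/2}]$. We claim that, for $k\le p+1$,
\[
\wt G_k=G_0,\qquad\wt A_k=e_2e_2^\T S_k,\qquad H_0\le\wt H_k\le2\rho I.
\]
This holds for $k=0$. Suppose it holds up to some $k\le p$. Then $\sum_{j\le k}\|\wt A_j\|^2\le c\beta^2\rho^{2N}=c\rho^{-N}$, so
\[
\|\wh H_{k+1}\|\le h\prod_{j\le k}(1+\|\wt A_j\|^2)\le2\rho.
\]
Since $\wh H_{k+1}\ge H_0\ge I$, we get $Q_{k+1}=I$. By \eqref{eq:S21}, $\wh G_{k+1}=\diag(1,\alpha')$ with $\alpha'\le(S_k)_{21}^2\le\varepsilon_{k+1}^2$. Thus $P_{k+1}=e_1e_1^\T$. As $e_1^\T\wh A_{k+1}=0$, the claim follows from \eqref{eq:trunc}.

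In particular, $\wt H_1=\diag(h+\beta^2,1)=X$, and the error is at most $c\rho^{-N}$ up to step $p+1$. However, $(\wt H_{p+1}^{-1}+G_0)^{-1}\ge(H_0^{-1}+G_0)^{-1}$, and the $(2,2)$ entry of the latter is $1$. Hence $(\wh H_{p+2})_{11}\ge(S^{2N})_{21}^2\ge\rho^{N-2}$. By \eqref{eq:mono}, $\|\wt H_k\|\ge\rho^{N-2}$ for all $k\ge p+2$. So behavior like that reported in \cite{dSDAt} can occur without any rounding error.
\end{example}

\section{Conclusions}\label{sec:con}
For stable $A$, the \dt{} converges for all tolerances, and its limiting error is of first order in the largest one. For $\rho>1$ and a fixed tolerance, a uniform guarantee requires stopping the iteration. The attainable accuracy is then of order $\varepsilon$ if $\rho r<1$, and it has the sharp exponent $\theta<1$ if $\rho r>1$. At $\rho r=1$ our bounds differ by at most a factor $k=O(\log\log(1/\varepsilon))$, a gap we have not closed. The \ds{} removes the dependence on $\rho$. We have not analyzed rounding errors or run numerical tests. For unstable $A$, both algorithms represent $\wt A_k$ as a difference of large matrices, so cancellation needs a separate study.

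\appendix
\section{Proof of Lemma~\ref{lm:perturb}}\label{app:A}
We shift the iteration by the exact solution, as in defect correction \cite{MT}. For the triple $(\wt A_j,\wt G_j,\wt H_j)$ define
\[
F_j=(I+\wt G_jX)^{-1}\wt A_j,\qquad\Gamma_j=(I+\wt G_jX)^{-1}\wt G_j,
\]
and
\begin{equation}\label{eq:Z}
Z_j=\wt H_j-X+F_j^\T(X+X\wt G_jX)F_j.
\end{equation}
Define $\wh F_j,\wh\Gamma_j,\wh Z_j$ from $(\wh A_j,\wh G_j,\wh H_j)$ in the same way. Then $F_0=R$, $Z_0=0$ and $0\le\Gamma_j\le\wt G_j$.

The substitution $y=Xx+v$, $y_+=Xx_++v_+$ turns the relation \eqref{eq:rel} of the truncated triple into
\[
x_+=F_jx-\Gamma_jv_+,\qquad v=Z_jx+F_j^\T v_+.
\]
This has the form \eqref{eq:rel} again, and doubling is composition. Writing $F,\Gamma,Z$ for the matrices of index $j-1$, we obtain
\begin{equation}\label{eq:shifted}
\wh F_j=F(I+\Gamma Z)^{-1}F,\qquad\wh Z_j=Z+F^\T Z(I+\Gamma Z)^{-1}F,
\end{equation}
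provided that $I+\Gamma Z$ is nonsingular.

Use the vector norm $|x|:=\sup_{i\ge0}r^{-i}\|R^ix\|$ and its induced matrix norm. Then $\|x\|\le|x|\le M\|x\|$ and $|R|\le r$. Let $\langle Z\rangle$ be the maximum of $x^\T Zy$ over $|x|,|y|\le1$. We have
\[
\langle Z\rangle\le\|Z\|\le M^2\langle Z\rangle,\qquad\langle F^\T ZF'\rangle\le|F|\,\langle Z\rangle\,|F'|.
\]
We measure the deviation from the exact iteration by
\[
z_j:=\langle Z_j\rangle+\max\{0,\,|F_j|^2-q_j^2\},
\]
and define $\wh z_j$ from $\wh F_j,\wh Z_j$ by the same formula. Let $z_j'$ and $\wh z_j'$ be the dual quantities, formed with $Y$ and $R_d$. Note that $z_0=z_0'=0$. By \eqref{eq:Z}, $\wt H_j\le X+Z_j$. With the dual inequality, this shows that
\begin{equation}\label{eq:bounded}
z_j,z_j'\le M^{-2}\quad\Longrightarrow\quad\|\wt G_j\|,\|\wt H_j\|\le M+1.
\end{equation}
The same implication holds with hats.

\emph{The doubling step.} Suppose $z_{j-1},z_{j-1}'\le\delta_1$, where $\delta_1\le M^{-2}$ is small in terms of $M$. Write $z_{j-1}=\eta+\omega$ with $\eta=\langle Z\rangle$. Since $q_{j-1}^2=q_j$, we have $|F|^2\le q_j+\omega$. By \eqref{eq:bounded}, $|\Gamma Z|\le c\eta\le1/2$. So \eqref{eq:shifted} gives
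\begin{equation}\label{eq:Fhat}
|\wh F_j|\le(q_j+\omega)(1+c\eta)\le2(q_j+z_{j-1}),\qquad
\langle\wh Z_j\rangle\le\eta+2(q_j+\omega)\eta.
\end{equation}
The first inequality implies $|\wh F_j|^2-q_j^2\le c(q_j+\omega)(\omega+\eta)$. Therefore $\wh z_j\le\eta+c_1(q_j+\omega)z_{j-1}$. Choose $\delta_1$ with $(1+c_1)\delta_1\le M^{-2}$. Then $c_1\omega z_{j-1}\le\omega$, and hence
\begin{equation}\label{eq:zhat}
\wh z_j\le(1+c_1q_j)z_{j-1}\le M^{-2}.
\end{equation}
The dual estimate holds as well, so $\|\wh G_j\|,\|\wh H_j\|\le M+1$.

\emph{The truncation step.} Put $\Delta_A=\wt A_j-\wh A_j$, $\Delta_G=\wh G_j-\wt G_j$, $\Delta_H=\wh H_j-\wt H_j$ and $\Xi=\Delta_A+\Delta_GX\wh F_j$. Then $\wt A_j=(I+\wt G_jX)\wh F_j+\Xi$. Substitution gives the exact identities
\begin{align*}
F_j&=\wh F_j+(I+\wt G_jX)^{-1}\Xi,\\
Z_j&=\wh Z_j-\Delta_H+\wh F_j^\T X\Delta_A+\Delta_A^\T X\wh F_j+\wh F_j^\T X\Delta_GX\wh F_j+\Xi^\T X(I+\wt G_jX)^{-1}\Xi.
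\end{align*}
We may assume $\delta\le1$, so that $d_j,t_j\le1$. As $|\wh F_j|\le4$, the identities imply
\[
z_j\le\wh z_j+c\bigl(t_j+|\wh F_j|d_j+d_j^2\bigr).
\]
Together with \eqref{eq:Fhat} and \eqref{eq:zhat}, this yields
\begin{equation}\label{eq:zrec}
z_j\le\bigl(1+c(q_j+d_j)\bigr)z_{j-1}+c\,(t_j+q_jd_j+d_j^2),
\end{equation}
and the same for $z_j'$.

\emph{Induction.} We have $\sum_j(q_j+d_j)\le(1-r)^{-1}+1$. So, if \eqref{eq:zrec} holds up to index $j$, then $z_j,z_j'\le c_2s_j\le2c_2\delta$. Choose $\delta$ with $2c_2\delta\le\delta_1$. Then the hypothesis of the next doubling step holds, and the induction runs up to $j=k$.

One more doubling step gives $\wh z_{k+1},\wh z_{k+1}'\le cs_k$ and $\|\wh G_{k+1}\|,\|\wh H_{k+1}\|\le M+1$. By \eqref{eq:Z} with hats,
\[
\|\wh H_{k+1}-X\|\le c\bigl(\langle\wh Z_{k+1}\rangle+|\wh F_{k+1}|^2\bigr)\le c(q_{k+1}^2+s_k),
\]
and dually for $\wh G_{k+1}$. Finally, $\|\wt A_k\|^2\le c|F_k|^2\le c(q_k^2+s_k)$. \qed

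\section{Proof of Lemma~\ref{lm:kernel}}\label{app:B}
The main task is to show that $\|K_j\|\le c\rho^{2^j}$ despite the truncations. Define
\[
u_j=\rho^{-2^j}\sup_{i\ge0}\rho^{-i}\max\bigl\{\|S^i\wt U_j\|,\ \|(S^\T)^i\wt V_j\|\bigr\},\qquad
\kappa_j=\rho^{-2^j}(1+\|K_j\|),
\]
and the constants
\[
\Pi=\prod_{j\ge0}(1+\rho^{-2^j})=\frac{\rho}{\rho-1},\qquad\bar u=\Pi(2M^3+1),\qquad\bar\kappa=\Pi\bar u^2.
\]
By \eqref{eq:U0}, $u_0\le2M^3$, and clearly $\kappa_0\le\bar\kappa$. Put $d_j=2(M+1)\bar\kappa w_j$ and $t_j=(M+1)\varepsilon_j^2$. For small $\delta$, these numbers satisfy the summability condition of Lemma~\ref{lm:perturb}. We prove by induction on $j\le k$ that $u_j\le\bar u$, that $\kappa_j\le\bar\kappa$, and that $d_j,t_j$ bound the truncation errors at step $j$.

Suppose this holds before step $j\ge1$. By \eqref{eq:factors}, $\|K_j\|\le\|K_{j-1}\|+\|\wt U_{j-1}\|\|\wt V_{j-1}\|$. Hence
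\[
\kappa_j\le\kappa_{j-1}/\rho+u_{j-1}^2\le\bar\kappa/\rho+\bar u^2=\bar\kappa.
\]
Lemma~\ref{lm:perturb}, applied to the first $j-1$ steps, gives $\|\wh G_j\|,\|\wh H_j\|\le M+1$. So $t_j$ bounds the discarded eigenvalues. Put
\[
L_G=\wh U_j(I+K_jK_j^\T)^{-1/2},\qquad L_H=\wh V_j(I+K_j^\T K_j)^{-1/2}.
\]
Then $\wh G_j=L_GL_G^\T$, $\wh H_j=L_HL_H^\T$ and $S_j-\wh A_j=L_GK_jL_H^\T$. Moreover,
\[
\|(I-P_j)L_G\|,\ \|(I-Q_j)L_H\|\le\varepsilon_j\sqrt{M+1}.
\]
As in \cite[Lemma~4.2]{dSDAt}, we split
\[
\wt A_j-\wh A_j=(I-P_j)L_GK_jL_H^\T+P_jL_GK_jL_H^\T(I-Q_j).
\]
This gives $\|\wt A_j-\wh A_j\|\le2(M+1)\varepsilon_j\|K_j\|\le d_j$.

It remains to bound $u_j$. We have $\|(I-P_j)\wh U_j\|\le\varepsilon_j\sqrt{M+1}\,(1+\|K_j\|)$ and
\[
\|S^i\wt U_j\|\le\|S^i\wt U_{j-1}\|+\|S^{i+2^{j-1}}\wt U_{j-1}\|+M\rho^i\|(I-P_j)\wh U_j\|.
\]
The same estimates hold for $V$. Therefore
\[
u_j\le(1+\rho^{-2^{j-1}})u_{j-1}+M\sqrt{M+1}\,\bar\kappa\,\varepsilon_j.
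\]
Iterating this inequality gives $u_j\le\Pi\bigl(2M^3+M\sqrt{M+1}\,\bar\kappa\,\delta\bigr)$, which is at most $\bar u$ for small $\delta$. \qed

\end{document}
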